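\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,mathtools,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{Def}{Definition}[section]
\newtheorem{Notation}[Def]{Notation}
\newtheorem{As}[Def]{Assumption}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Theorem}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Test}[Def]{Hypothesis Test}
\newtheorem{Rm}[Def]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mun}{\widehat{\mu}_n}
\newcommand{\Rn}{\widehat{R}_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Bootstrap Tests for Uniqueness of Descriptors:\\ Valid Size for Arbitrary Descriptor Sets}
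\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eltzner proposed to declare the minimizer of a population loss function unique if less than a fraction $\alpha/2$ of the bootstrap minimizers fall far from the sample minimizer. His size theorem requires finitely many population minimizers, quadratic growth at each, a covariance matrix of full rank and a sufficiently small level. We let ``far'' mean beyond any radius tending to zero. The rule then has asymptotic size at most $\alpha$ for every $\alpha$ and every compact set of minimizers in a metric space, provided that the loss class is Donsker and some two minimizers have different losses. For Lipschitz losses with non-degenerate variance on finite dimensional spaces, we prove a finite sample size bound which assumes nothing about the shape of the population loss. It gives uniform validity for sets of minimizers of diameter $\delta_n\gg n^{-1/2}$, and this order is optimal. The test is consistent against smeary alternatives of every polynomial order. Near a tie of two minimizers it has the local power of the $z$-test that knows both of them.
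\end{abstract}

\section{Introduction}

Inference for an M-estimator usually presupposes that the expected loss, the \emph{Fr\'echet function}, has a single minimizer, the \emph{population descriptor}. For means on manifolds, non-linear regression and clustering this can fail, and the set $E$ of population descriptors need not even be finite. A rotationally symmetric distribution on the sphere, for example, can have a whole circle of means. On closed manifolds, Huckemann and Lytchak \cite{HL26} showed that distributions with several means are dense in total variation.

Eltzner \cite{E20} introduced a test of $H_0:|E|\ge2$ against $H_1:|E|=1$. It draws $B$ bootstrap samples of size $n$, counts the number $k_{\rm far}$ of bootstrap descriptors outside the cluster of the sample descriptor $\mun$, and rejects if $2k_{\rm far}/B<\alpha$. The size result \cite[Theorems 3.15 and 4.8]{E20} rests on a joint central limit theorem (CLT) for the local minimum values of the sample loss, the M-variances. It assumes that $E$ consists of $m<\infty$ manifold points with quadratic growth and that the losses at these points have a covariance matrix of full rank. For $m\ge4$ it holds for levels below an unspecified bound, which depends on that matrix. Infinite descriptor sets are left open there. So is the power against \emph{smeary} descriptors \cite{EH19}, which are unique but are estimated at a rate slower than $n^{-1/2}$.

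Two other lines of work bear on this problem. The first is rank verification, which goes back to Gutmann and Maymin \cite{GM87} and was developed by Hung and Fithian \cite{HF19}. Sood \cite{S25} showed that the winner of a finite Gaussian vector with general covariance can be verified by a two-sided $z$-test. This already implies the Gaussian inequality needed in \cite{E20} for all finite $m$ and all $\alpha$. It does not cover a continuum, where the winner can have arbitrarily close competitors and moves under resampling. Doubling a bootstrap $p$-value to account for selection also appears, for regions with smooth or nearly flat boundary, in Terada and Shimodaira \cite{TS17}.

The second line constructs confidence sets by inverting inequalities between losses. Takatsu and Kuchibhotla \cite{TK25} cover each minimizer separately. Miyazaki \cite{M26} covers the whole Fr\'echet mean set, asymptotically and uniformly, with a set that contracts at an adaptive rate. Rejecting when this set is small gives a valid test of uniqueness. That test uses a simultaneous critical value, which already at a regular mean is a $\chi$ quantile with as many degrees of freedom as the manifold has dimensions.

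Here we show that counting bootstrap descriptors needs no such correction, whatever the set $E$ is. We count the bootstrap descriptors at distance more than $r$ from $\mun$. Our main result, Theorem \ref{thm:size}, has two parts. First, for any $r=r_n\to0$ the test has asymptotic size at most $\alpha$, without conditions on $\alpha$, the cardinality of $E$, manifold structure or growth. Full rank is replaced by the condition that some two descriptors have different losses, which cannot be dropped. Second, for a space of dimension $p$ and a Lipschitz loss with condition number $\kappa$, both defined in Section \ref{sec:finite}, every distribution with $\diam E\ge\delta\ge2/n$ satisfies
\begin{align*}
\PP(\text{reject})\le\alpha+C\left(\frac{\kappa^2p^2r}{\delta}\right)^{1/4}+C\left(\frac{\kappa^6(p\log n)^7}{n}\right)^{1/8}
\end{align*}
with a universal constant $C$. The factor two in the rule, the requirement $r/\delta\to0$ and the resulting resolution $\delta\gg n^{-1/2}$ are all sharp. Near a tie of two descriptors the test works with the one-dimensional normal quantile in every dimension, see Theorem \ref{thm:power}.

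The argument has three steps. If most bootstrap descriptors stay near $\mun$, then $\mun$ beats every distant competitor by a fixed number of standard deviations. Next, we cut the parameter space into small random cells, so that nearby competitors usually share a cell and no cell wins with probability much above $1/2$. Finally, the events that different cells win by a margin are far apart in Gaussian space, and the isoperimetric inequality bounds their total probability.

Section \ref{sec:gauss} provides these tools. Sections \ref{sec:metric} and \ref{sec:finite} apply them on general and on finite dimensional spaces. Section \ref{sec:test} treats the test and Section \ref{sec:appl} verifies the assumptions for means on manifolds.

\section{Bootstrap Stability and Gaussian Minima}\label{sec:gauss}

\subsection{Preliminaries}

Let $Q$ be a measurable \emph{data space} and $(\cP,d)$ a separable metric \emph{parameter space}. The loss $\rho:\cP\times Q\to\RR$ is continuous in the first argument and integrable in the second under the law $P$ of $X$. For an i.i.d.\ sample $X_1,\dots,X_n$ with empirical measure $P_n$ put
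\begin{align*}
F(t)=\EE[\rho(t,X)],\qquad F_n(t)=\frac1n\sum_{i=1}^n\rho(t,X_i),\qquad V=\inf F,\qquad E=\{t:F(t)=V\}.
\end{align*}
Let $F_n^*$ be the analogue of $F_n$ for $n$ independent draws from $P_n$. We assume that $F_n$ and $F_n^*$ attain their minima and let $\mun$ and $\mu_n^*$ be any measurable minimizers.

\begin{Notation}\phantom{}
\begin{enumerate}[(i)]
\item $\cB_r(t)$ is the closed ball, $\Phi$ the standard normal distribution function and $\PP^*$ the probability given the sample. The letter $C$ denotes universal constants, which may change between occurrences.
\item $\GG_n=\sqrt n(F_n-F)$, $\GG_n^*=\sqrt n(F_n^*-F_n)$ and $Y_n=\sqrt n(F_n-V)$.
\item $\sigma(s,t)^2=\Var[\rho(s,X)-\rho(t,X)]$ and $U_n(r)=\PP^*\big(d(\mun,\mu_n^*)>r\big)$.
\end{enumerate}
\end{Notation}

\begin{Def}[Bootstrap Radius]
Let $\alpha\in(0,1)$ and let $B$ be an integer with $k:=\lfloor\alpha(B+1)/2\rfloor\ge1$. Let $d_1,\dots,d_B$ be the values of $d(\mun,\mu_n^*)$ for $B$ conditionally independent bootstrap samples. The \emph{bootstrap radius} $\Rn$ is the $k$-th largest of them.
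\end{Def}

The number $B$ may be fixed or depend on $n$ in any way. A standard Monte Carlo argument removes it from the analysis.

\begin{Lem}\label{lem:B}
Let the radius $r$ and the event $A$ be determined by the sample. If $\PP(A,\,U_n(r)\le u)\le2u+\eta$ for all $u\in[0,1]$, then $\PP(A,\,\Rn\le r)\le\alpha+\eta$.
\end{Lem}

\begin{proof}
We have $\Rn\le r$ exactly if fewer than $k$ of the $d_j$ exceed $r$. Given the sample, this is as likely as $U_n(r)<W$, where $W$ is the $k$-th smallest of $B$ independent uniform variables. Hence the probability is at most $2\EE[W]+\eta=2k/(B+1)+\eta$.
\end{proof}

The next lemma turns stability of the descriptor into a statement about a single loss difference.

\begin{Lem}\label{lem:reduce}
For every sample, all $c,t\in\cP$ and all $r,\lambda\ge0$,
\begin{align*}
\PP^*\big(\GG_n^*(c)-\GG_n^*(t)\le Y_n(t)-Y_n(\mun)+\lambda\big)\ge1-U_n(r)-\PP^*\Big(\sup_{s\in\cB_r(\mun)}|\GG_n^*(s)-\GG_n^*(c)|>\lambda\Big).
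\end{align*}
\end{Lem}

\begin{proof}
The point $\mun$ minimizes $Y_n$ and $\mu_n^*$ minimizes $Y_n+\GG_n^*$. If $\mu_n^*\in\cB_r(\mun)$ and the supremum is at most $\lambda$, then
$Y_n(\mun)+\GG_n^*(c)-\lambda\le Y_n(\mu_n^*)+\GG_n^*(\mu_n^*)\le Y_n(t)+\GG_n^*(t)$.
\end{proof}

\subsection{An Inequality for the Margin of a Gaussian Minimum}

Let $I$ be a finite set, $h:I\to\RR$, and $G$ a centered Gaussian vector indexed by $I$. In this subsection $\sigma(s,t)^2=\Var[G(s)-G(t)]$. Fix a non-empty set $I_0\subset I$ of candidates. For each $c\in I_0$ fix a neighborhood $N(c)\subsetneq I$ which contains all $t$ with $\sigma(t,c)=0$. The \emph{margin} of $y\in\RR^I$ is
\begin{align*}
M(y)=\max_{c\in I_0}\ \min_{t\in I\setminus N(c)}\frac{y(t)-y(c)}{\sigma(t,c)} .
\end{align*}
Thus a candidate does not have to beat its neighbors. The margin takes the place of the standardized differences of M-variances in \cite{E20}.

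\begin{Theorem}[Margin Inequality]\label{thm:gauss}
Let $\eta,\zeta\ge0$. Suppose there is a random partition of $I_0$ such that
\begin{enumerate}[(i)]
\item for each $c\in I_0$, the set $N(c)\cap I_0$ lies in one cell with probability at least $1-\eta$;
\item for each cell $S$ there are $c_S\in S$ and $\mu_S\in I\setminus\bigcup_{c\in S}N(c)$ which satisfy, with $\sigma_S=\sigma(c_S,\mu_S)$,
\begin{align*}
h(\mu_S)\le\min_{c\in S}h(c),\qquad\max_{c\in S}\sigma(c,c_S)\le\frac{\sigma_S}2,\qquad\EE\Big[\max_{c\in S}\big(G(c_S)-G(c)\big)\Big]\le\zeta\sigma_S .
\end{align*}
\end{enumerate}
Then $\PP\big(M(h+G)\ge x\big)\le2\Phi(-x)+4\zeta+\eta$ for all $x\in\RR$.
\end{Theorem}

\begin{proof}
We may assume $x>0$ and $\zeta<1/2$. Write $G(t)=\langle v_t,Z\rangle$ with a standard normal vector $Z$, so that $\sigma(s,t)=|v_s-v_t|$. Fix a realization of the partition and call $c$ \emph{interior} if $N(c)\cap I_0$ lies in one cell. For a cell $S$ let $A_S$ be the closed set of all $z$ for which some interior $c\in S$ satisfies
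\begin{align}\label{eq:witness}
h(t)-h(c)+\langle v_t-v_c,z\rangle\ge x|v_t-v_c|\qquad\text{for all }t\notin N(c).
\end{align}
Let $O_S$ be the set of points at distance less than $x$ from $A_S$.

\emph{The sets $O_S$ are disjoint.} Let $z\in A_S$ and $z'\in A_{S'}$ with $S\ne S'$, and let $c,c'$ be the corresponding interior points. Then $c'\notin N(c)$ and $c\notin N(c')$. Adding the two instances of \eqref{eq:witness} gives $\langle v_{c'}-v_c,z-z'\rangle\ge2x|v_{c'}-v_c|>0$. Hence $|z-z'|\ge2x$.

\emph{Each $O_S$ has probability at most $1/2+\zeta$.} If $Z\in O_S$, then \eqref{eq:witness} with $t=\mu_S$ shows that $\langle v_{\mu_S}-v_c,Z\rangle>0$ for some $c\in S$. Put $w=(v_{\mu_S}-v_{c_S})/\sigma_S$ and decompose $Z=\xi w+Z'$ with $Z'\perp w$. Then
\begin{align*}
\langle v_{\mu_S}-v_c,Z\rangle=\big(\sigma_S+\langle v_{c_S}-v_c,w\rangle\big)\xi+\langle v_{c_S}-v_c,Z'\rangle ,
\end{align*}
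and the coefficient of $\xi$ is at least $\sigma_S/2$. The variable $\Omega=\max_{c\in S}\langle v_{c_S}-v_c,Z'\rangle$ is non-negative and independent of $\xi$. Jensen's inequality in $\xi$ gives $\EE[\Omega]\le\zeta\sigma_S$. Therefore
\begin{align*}
\PP(Z\in O_S)\le\PP(\xi>-2\Omega/\sigma_S)\le\frac12+\frac{2\EE[\Omega]}{\sqrt{2\pi}\,\sigma_S}\le\frac12+\zeta=:\Phi(b).
\end{align*}

\emph{Summation.} The Gaussian isoperimetric inequality \cite{B75,ST74} states that the open $x$-neighborhood of a Borel set of standard Gaussian measure $\Phi(y)$ has measure at least $\Phi(y+x)$. As $\Phi$ is log-concave, $\Phi(y-x)/\Phi(y)$ increases with $y$. Thus
\begin{align*}
\PP(Z\in A_S)\le\Phi\big(\Phi^{-1}(\PP(Z\in O_S))-x\big)\le\frac{\Phi(b-x)}{\Phi(b)}\,\PP(Z\in O_S).
\end{align*}
By disjointness, $\sum_S\PP(Z\in A_S)\le2\Phi(b-x)\le2\Phi(-x)+4\zeta$. The last step uses that an interval of length $b$ has normal probability at most $2\Phi(b/2)-1\le2\zeta$.

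Now draw the partition independently of $Z$. On the event $M(h+G)\ge x$ choose a maximizing $c$ as a function of $Z$. It is interior with conditional probability at least $1-\eta$, and in that case $Z\in\bigcup_SA_S$.
\end{proof}

\begin{Rm}
Take $h=0$, $I_0=I$, $N(c)=\{c\}$ and cells of one point. Then $\eta=\zeta=0$, and we obtain the Gaussian inequality behind \cite[Theorem 3.15]{E20} for all $m$ and $\alpha$. This special case is contained in \cite[Theorems 1 and 2]{S25}, where it is proved by conditioning. The neighborhoods $N(c)$ are what permits the passage to a continuum.
\end{Rm}

\section{The Bootstrap Radius on a Metric Space}\label{sec:metric}

We first fix one distribution and show that non-uniqueness keeps the bootstrap radius away from zero.

\begin{As}[Local Donsker Property]\label{as:donsker}
There are a compact set $K\supset E$ and $r_0>0$ such that $\PP\big(d(\mun,\cP\setminus K)>r_0\big)\to1$ and $\{\rho(t,\cdot):t\in K\}$ is a $P$-Donsker class with square integrable envelope.
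\end{As}

For compact $\cP$ one can take $K=\cP$, with $d(t,\emptyset)=\infty$. Under the consistency, manifold and H\"older assumptions of \cite[Theorem 4.8]{E20}, one can take a union of small closed balls around the descriptors, by \cite[Theorems 2.5.6 and 2.7.11]{VW96}.

\begin{As}[Two Distinguishable Descriptors]\label{as:two}
There are $\mu,\mu'\in E$ with $\sigma(\mu,\mu')>0$.
\end{As}

Since $F(\mu)=F(\mu')$, this only says that $\rho(\mu,X)$ and $\rho(\mu',X)$ are not almost surely equal. Nothing is required of the other descriptors.

\begin{Theorem}[Bootstrap Radius under Non-Uniqueness]\label{thm:metric}
Under Assumptions \ref{as:donsker} and \ref{as:two}, for every $\alpha\in(0,1)$,
\begin{align*}
\lim_{r\downarrow0}\ \limsup_{n\to\infty}\PP(\Rn\le r)\le\alpha .
\end{align*}
\end{Theorem}

\begin{proof}
On $K$, the process $\GG_n$ converges weakly in the supremum norm to a centered Gaussian process $G$ with $\sigma$-uniformly continuous paths and integrable supremum. By the bootstrap CLT for Donsker classes \cite{GZ90}, the conditional law of $\GG_n^*$ converges in probability to the same limit. Dominated convergence shows that $F$ and $\sigma$ are $d$-continuous on $K$. So $E$ is compact and $G$ is $d$-uniformly continuous. For $\mun\in K$ we have $F(\mun)-V\le2n^{-1/2}\sup_K|\GG_n|$, hence $d(\mun,E)\to0$ in probability.

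Fix $\eps\in(0,1)$ and put $\sigma_0=\sigma(\mu,\mu')$. Choose $\Delta\in(0,\sigma_0/4]$ with
\begin{align*}
\EE\big[\sup\{G(s)-G(t):s,t\in E,\ \sigma(s,t)\le\Delta\}\big]\le\eps\sigma_0 .
\end{align*}
Let $J<\infty$ be the largest size of a subset of $E$ with pairwise $\sigma$-distances above $\Delta/4$, and put $a=\eps\Delta/(8+8\log J)$. Let $\omega_n$ and $\omega_n^*$ be the largest increments of $\GG_n$ and $\GG_n^*$ over pairs in $K$ at distance $d\le2r$. Choose $r\in(0,r_0)$ so small that
\begin{align*}
\limsup_n\PP(\omega_n>\eps a)\le\eps,\qquad\limsup_n\PP(\omega_n^*>\eps a)\le\eps^2 .
\end{align*}

Let $I=I_0\subset E$ be a finite $r/2$-net of $(E,d)$ containing $\mu$ and $\mu'$. Put $h=0$ and $N(c)=\{t\in I:\sigma(t,c)\le a\}$. Lemma \ref{lem:partition}, applied to $(I,\sigma)$, gives cells of $\sigma$-diameter at most $\Delta$ which satisfy condition (i) of Theorem \ref{thm:gauss} with $\eta=\eps$. For a cell $S$ take any $c_S\in S$, and take $\mu_S\in\{\mu,\mu'\}$ with $\sigma_S\ge\sigma_0/2\ge2\Delta$. Then $\sigma(c,\mu_S)\ge\Delta>a$ for $c\in S$, and condition (ii) holds with $\zeta=2\eps$. Therefore
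\begin{align}\label{eq:limit}
\PP(M(G)\ge x)\le2\Phi(-x)+9\eps .
\end{align}

Let $H_n$ be the event that all of the following hold:
\begin{itemize}
\item $\cB_r(\mun)\subset K$ and $d(\mun,E)\le r/2$;
\item $\omega_n\le\eps a$ and $\PP^*(\omega_n^*>\eps a)\le\eps$;
\item for all $c\in I$ and $t\in I\setminus N(c)$, the conditional distribution function of $(\GG_n^*(c)-\GG_n^*(t))/\sigma(t,c)$ is uniformly within $\eps$ of $\Phi$.
\end{itemize}
Markov's inequality and the bootstrap CLT give $\limsup_n\PP(H_n^c)\le2\eps$.

Suppose that $H_n$ occurs and $U_n(r)\le u$. Pick $c\in I$ with $d(c,\mun)\le r$. Then $Y_n(\mun)\ge\GG_n(\mun)\ge\GG_n(c)-\eps a$, while $Y_n=\GG_n$ on $I$. Lemma \ref{lem:reduce} with $\lambda=\eps a$ yields
\begin{align*}
\Phi\left(\frac{\GG_n(t)-\GG_n(c)}{\sigma(t,c)}+2\eps\right)\ge1-u-2\eps\qquad\text{for all }t\in I\setminus N(c).
\end{align*}
Since $\Phi'\le1/2$, it follows that $\Phi(M(\GG_n))\ge1-u-3\eps$. The map $M$ is continuous, so the portmanteau theorem and \eqref{eq:limit} give $\limsup_n\PP(U_n(r)\le u)\le2u+17\eps$. Apply this on a grid of mesh $\eps$ and use monotonicity in $u$. For all large $n$ we get $\PP(U_n(r)\le u)\le2u+20\eps$ for all $u\in[0,1]$. Lemma \ref{lem:B} now gives $\limsup_n\PP(\Rn\le r)\le\alpha+20\eps$, and the left side increases with $r$.
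\end{proof}

\section{The Bootstrap Radius on a Finite Dimensional Space}\label{sec:finite}

Theorem \ref{thm:metric} says nothing about descriptors that approach each other as $n$ grows, or about local minima that are almost global. We now give a finite sample bound which covers both situations.

\begin{As}[Finite Dimension]\label{as:dim}
The space $\cP$ is compact with $\diam\cP\le1$. There is $p\ge1$ such that, for $0<r\le R$, every subset of a ball of radius $R$ with pairwise distances above $r$ has at most $(3R/r)^p$ points.
\end{As}

After rescaling, this holds for compact subsets of $\RR^p$ and, with a suitable $p$, for every compact Riemannian manifold.

\begin{As}[Lipschitz Loss with Non-Degenerate Variance]\label{as:lip}
There are a measurable function $\dot\rho\ge0$ and $\kappa\ge1$ such that for all $s,t\in\cP$ and $q\in Q$
\begin{enumerate}[(i)]
\item $|\rho(s,q)-\rho(t,q)|\le\dot\rho(q)\,d(s,t)$ and $\EE[\dot\rho(X)^4]\le\kappa^4$;
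\item $\sigma(s,t)\ge d(s,t)$.
\end{enumerate}
\end{As}

Multiplying $\rho$ by a positive constant changes no descriptor, so any positive constant in (ii) can be absorbed into $\kappa$. Neither assumption concerns the number, position or flatness of the minima of $F$. Let
\begin{align*}
D(t)=\max_{\mu\in E}d(t,\mu)
\end{align*}
be the distance from $t$ to the \emph{farthest} population descriptor. The function $D$ is $1$-Lipschitz and $D\ge\frac12\diam E$.

\begin{Theorem}[Finite Sample Bound]\label{thm:finite}
Under Assumptions \ref{as:dim} and \ref{as:lip}, for all $n\ge3$, $\alpha\in(0,1)$ and $L>0$,
\begin{align*}
\PP\Big(D(\mun)\ge\max\{L\Rn,1/n\}\Big)\le\alpha+C\left(\frac{\kappa^2p^2}{L}\right)^{1/4}+C\left(\frac{\kappa^6(p\log n)^7}{n}\right)^{1/8}.
\end{align*}
\end{Theorem}

\begin{proof}
See Appendix \ref{app:finite}. The cells are now chosen with diameter proportional to $D$, so that one application of Theorem \ref{thm:gauss} handles all scales.
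\end{proof}

\begin{Rm}
Let $L_n\to\infty$ arbitrarily slowly. Then the ball of radius $\max\{L_n\Rn,1/n\}$ around $\mun$ contains all of $E$ with asymptotic probability at least $1-\alpha$, uniformly over all models with given $p$ and $\kappa$. Consistency of the bootstrap for the law of $\mun$ is not needed.
\end{Rm}

\section{Hypothesis Test}\label{sec:test}

In \cite{E20}, the distant bootstrap descriptors are found by searching the distances for a second mode. If $E$ is connected, there may be no such mode. For the extrinsic mean of uniform data on the circle, the limit of $d_j$ is the angle between $Z$ and $Z+Z'$, with independent standard normal $Z,Z'\in\RR^2$. Given $Z$, this angle has a decreasing density on $[0,\pi]$. We therefore count the distances above a radius $r$.

\begin{Test}\label{test}\phantom{}
\begin{itemize}
\item[] \textnormal{\textbf{Hypotheses:}} $H_0:|E|\ge2$ and $H_1:|E|=1$.
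\item[] \textnormal{\textbf{Statistic:}} $T_r=\frac{2}{B+1}\big(1+|\{j:d_j>r\}|\big)$.
\item[] \textnormal{\textbf{Decision:}} Reject if $T_r\le\alpha$. The $p$-value is $\min\{1,T_r\}$.
\end{itemize}
\end{Test}

The test rejects exactly if $\Rn\le r$. We can now state the main result.

\begin{Theorem}[Test Size]\label{thm:size}
Let $\alpha\in(0,1)$.
\begin{enumerate}[(a)]
\item Under Assumptions \ref{as:donsker} and \ref{as:two}, any radii $r_n$ which tend to zero in probability satisfy
\begin{align*}
\limsup_{n\to\infty}\PP(T_{r_n}\le\alpha)\le\alpha .
\end{align*}
The radii may depend on the sample and on the bootstrap samples.
\item Under Assumptions \ref{as:dim} and \ref{as:lip}, if $n\ge3$, $r>0$ and $\diam E\ge\delta\ge2/n$, then
\begin{align*}
\PP(T_r\le\alpha)\le\alpha+C\left(\frac{\kappa^2p^2r}{\delta}\right)^{1/4}+C\left(\frac{\kappa^6(p\log n)^7}{n}\right)^{1/8}.
\end{align*}
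\end{enumerate}
\end{Theorem}

\begin{proof}
For every fixed $r>0$ we have $\PP(\Rn\le r_n)\le\PP(\Rn\le r)+o(1)$, so (a) follows from Theorem \ref{thm:metric}. In (b), $D(\mun)\ge\delta/2\ge1/n$ holds for every sample. Rejection thus implies $D(\mun)\ge L\Rn$ with $L=\delta/(2r)$, and Theorem \ref{thm:finite} applies.
\end{proof}

Part (a) also covers the original way of counting by clusters.

\begin{Cor}\label{cor:cluster}
Under Assumptions \ref{as:donsker} and \ref{as:two}, let $E$ be finite, $d(\mu_n^*,E)\to0$ in probability and $B\to\infty$. Let $k_0$ be the number of bootstrap descriptors whose nearest point in $E$ differs from that of $\mun$. Then any count $k_{\rm far}\ge k_0-o_P(B)$ satisfies $\limsup_n\PP(2k_{\rm far}/B<\alpha)\le\alpha$ for all $\alpha\in(0,1)$.
\end{Cor}

\begin{proof}
Let $r_n\to0$ so slowly that $\mun$ and $\mu_n^*$ are within $r_n/2$ of $E$ with probability tending to one. Then $|\{j:d_j>r_n\}|\le k_0+o_P(B)$, so $T_{r_n}\le2k_{\rm far}/B+o_P(1)$. Apply Theorem \ref{thm:size}(a) at levels decreasing to $\alpha$.
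\end{proof}

For the power we need the Fr\'echet function to grow at some polynomial rate.

\begin{As}[Polynomial Growth]\label{as:growth}
The set $E$ is finite, and there are $c_0>0$ and $\gamma>1$ with $F(t)-V\ge c_0\,d(t,E)^\gamma$ for all $t\in\cP$.
\end{As}

The regular case is $\gamma=2$. The smeary descriptors of \cite{EH19} correspond to $\gamma>2$.

\begin{Theorem}[Test Power]\label{thm:power}
Let Assumptions \ref{as:dim}, \ref{as:lip}(i) and \ref{as:growth} hold.
\begin{enumerate}[(a)]
\item If $|E|=1$, then for all $r>0$, with a constant $C_\gamma$ depending only on $\gamma$,
\begin{align*}
\PP(T_r\le\alpha)\ge1-\frac{C_\gamma\,\kappa\sqrt p}{\alpha\,c_0\sqrt n\,r^{\gamma-1}} .
\end{align*}
\item Let $E=\{\mu^1,\mu^2\}$ with $\sigma_0=\sigma(\mu^1,\mu^2)>0$. Let $B\to\infty$ and take deterministic $r_n\to0$ with $\sqrt n\,r_n^{\gamma-1}\to\infty$. If the sample is drawn from $(1+g/\sqrt n)\,dP$, where $g$ is bounded and $\EE[g(X)]=0$, then
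\begin{align*}
\PP(T_{r_n}\le\alpha)\to\Phi(\theta-z_\alpha)+\Phi(-\theta-z_\alpha),
\end{align*}
where $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\theta=\EE\big[g(X)\big(\rho(\mu^2,X)-\rho(\mu^1,X)\big)\big]/\sigma_0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
See Appendix \ref{app:power}.
\end{proof}

By (a), the single choice $r_n=1/\log n$ is consistent for all orders $\gamma$. The limit in (b) is the power of the two-sided $z$-test comparing the losses at the known points $\mu^1$ and $\mu^2$. For $g=0$ it equals $\alpha$, so the factor two in $T_r$ cannot be lowered.

Now fix $p$ and $\kappa$, and let $\sqrt n\,\delta_n\to\infty$. Choose $n^{-1/2}\ll r_n\ll\delta_n$. The test then has asymptotic level $\alpha$ uniformly over $\diam E\ge\delta_n$, and it is consistent against every alternative with $\gamma=2$. Neither $r_n/\delta_n\to0$ nor $\sqrt n\,\delta_n\to\infty$ can be dispensed with.

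\begin{Prop}[Sharpness]\label{prop:sharp}
Let $\alpha\in(0,1)$.
\begin{enumerate}[(a)]
\item For every $r>0$ there is a model satisfying Assumptions \ref{as:dim} and \ref{as:lip} with $p=1$, $\kappa=2$ and $\diam E\ge1/2$ such that $\liminf_n\PP(T_r\le\alpha)>\alpha$ when $B\to\infty$.
\item There are a loss and laws $P_\delta$, $\delta\in[0,1]$, satisfying these assumptions with $p=1$ and $\kappa=5$, such that $\diam E=\delta$ under $P_\delta$ and Assumption \ref{as:growth} holds with $\gamma=2$ under $P_0$. Every test with level $\alpha$ at $P_\delta$ has power at most $\Phi(\Phi^{-1}(\alpha)+\sqrt n\,\delta)$ at $P_0$.
\item Without Assumption \ref{as:two}, the rejection probability in Theorem \ref{thm:size}(a) can tend to one although $|E|=2$.
\end{enumerate}
\end{Prop}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\begin{Rm}
Three points are not settled here. The exponents $1/4$ and $1/8$ and the powers of $p$ are not claimed to be optimal. The constant $C$ is not made explicit, so the results prescribe the order of $r$ and not a numerical value. Corollary \ref{cor:cluster} takes as a hypothesis that the clustering step does not undercount; we do not analyze the multiscale mode search of \cite{E20}.
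\end{Rm}

\section{Application to Means on Manifolds}\label{sec:appl}

Let $\cP=Q$ be a closed connected Riemannian manifold of positive dimension, scaled to diameter one, with normalized volume $\vol$. Let $\rho(t,q)=d(t,q)^2$. For $\lambda\in(0,1]$ let $\mathcal Q_\lambda$ be the class of laws whose absolutely continuous part has a density $f$ with $\int\min\{f,1\}\,d\!\vol\ge\lambda$. Every law that is not singular belongs to some $\mathcal Q_\lambda$. Atoms and unbounded densities are allowed.

\begin{Prop}
After multiplying $\rho$ by a constant, Assumptions \ref{as:dim} and \ref{as:lip} hold for all $P\in\mathcal Q_\lambda$, with $p$ and $\kappa$ depending only on the manifold and $\lambda$. In particular, Theorem \ref{thm:size}(b) holds uniformly on $\mathcal Q_\lambda$.
\end{Prop}

\begin{proof}
Balls of radius $r\le1$ have volume comparable to $r^{\dim Q}$, which gives Assumption \ref{as:dim}. The loss is $2$-Lipschitz. It remains to bound $\sigma/d$ from below.

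Suppose there are $s_i\ne t_i$ and $P^i\in\mathcal Q_\lambda$ such that $g_i=(d(t_i,\cdot)^2-d(s_i,\cdot)^2)/d(s_i,t_i)$ has $P^i$-variance tending to zero. Its $P^i$-mean $y_i$ lies in $[-2,2]$. Along a subsequence, $s_i\to s$, $t_i\to t$ and $y_i\to y$. We work off the cut loci of $s$ and $t$, which are closed null sets.

If $s\ne t$, then $g_i\to g=(d(t,\cdot)^2-d(s,\cdot)^2)/d(s,t)$. This function is smooth with gradient $2(\log_qs-\log_qt)/d(s,t)\ne0$ at $q$. If $s=t$, we may assume that the initial directions of the minimal geodesics from $s_i$ to $t_i$ converge to a unit vector $v$. Then $g_i(q)\to g(q)=-2\langle\log_sq,v\rangle$, which is again smooth with non-zero gradient. In both cases $\vol(g=y)=0$. Hence there is $\eta>0$ with $\vol(|g_i-y_i|\le\eta)\le\lambda/2$ for large $i$. The variance is then at least $\eta^2\lambda/2$, a contradiction.
\end{proof}

Thus for any $r_n\to0$ the test is asymptotically valid at every non-singular distribution with more than one intrinsic mean. This includes the uniform distribution and rotationally symmetric densities on the sphere with a circle of means.

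\appendix

\section{Auxiliary Results}

The three tools in this appendix are known in substance. We include proofs of the versions we use. The first is the random partition of Calinescu, Karloff and Rabani \cite{CKR05}; see also Gupta, Krauthgamer and Lee \cite{GKL03} for doubling spaces.

\begin{Lem}[Random Partition]\label{lem:partition}
Let $(I,d)$ be a finite pseudometric space and $\Delta>0$. Suppose that every subset of a ball of radius $\Delta$ with pairwise distances above $\Delta/4$ has at most $J$ points. Then there is a random partition into cells of diameter at most $\Delta$ which splits any given ball $\cB_a(c)$ with probability at most $8(1+\log J)\,a/\Delta$.
\end{Lem}

\begin{proof}
Take a maximal set of centers with pairwise distances above $\Delta/4$, and order it uniformly at random. Independently draw $R$ uniformly from $[\Delta/4,\Delta/2]$. Assign each point to the first center within distance $R$.

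We may assume $a\le\Delta/4$. List the at most $J$ centers in $\cB_\Delta(c)$ as $y_1,y_2,\dots$ by increasing distance from $c$. Let $y_i$ be the first center in the random order with $d(y_i,c)\le R+a$. If $d(y_i,c)\le R-a$, the whole ball is assigned to $y_i$. So a split requires, for some $i$, that $|R-d(y_i,c)|\le a$ and that $y_i$ precedes $y_1,\dots,y_{i-1}$. These events are independent, with probabilities at most $8a/\Delta$ and $1/i$. Sum over $i$.
\end{proof}

\begin{Lem}[Local Oscillation]\label{lem:osc}
Under Assumptions \ref{as:dim} and \ref{as:lip}(i), for all $c\in\cP$ and $r>0$,
\begin{align*}
\EE\Big[\sup_{t\in\cB_r(c)}|\GG_n(t)-\GG_n(c)|\Big]\le Cr\sqrt p\,(P\dot\rho^2)^{1/2}.
\end{align*}
The same bound holds for the Gaussian limit of these increments on finite subsets of the ball. It holds conditionally for $\GG_n^*$ with $P_n$ in place of $P$.
\end{Lem}

\begin{proof}
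The class $\{\rho(t,\cdot)-\rho(c,\cdot):t\in\cB_r(c)\}$ has envelope $r\dot\rho$. An $\eps r/2$-net of the ball yields at most $(6/\eps)^p$ brackets of $L_2$-size $\eps r\|\dot\rho\|_2$. The bracketing maximal inequality \cite[Theorem 2.14.2]{VW96} bounds the expectation by $Cr\|\dot\rho\|_2\int_0^1\sqrt{1+p\log(6/\eps)}\,d\eps$. This applies to sampling from $P$ and from $P_n$. The Gaussian bound follows by the CLT and Fatou's lemma.
\end{proof}

The last tool is Lindeberg's method with smoothed extrema. For such smoothing of maxima see Chernozhukov, Chetverikov and Kato \cite{CCK13}, and for min--max statistics see Peccati and Turchi \cite{PT23}.

\begin{Lem}[Gaussian Approximation]\label{lem:lindeberg}
Consider vectors $y=(y_{ct})$ indexed by $c\in I_0$ and $t\in I\setminus N(c)$, and put $\Lambda(y)=\max_c\min_ty_{ct}$. Let $W_1,\dots,W_n$ be i.i.d.\ centered vectors of this kind with finite third moments, and $Z$ centered Gaussian with the same covariance. For every such $y$, all $x\in\RR$ and $\eps>0$,
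\begin{align*}
\PP\Big(\Lambda\Big(y+\frac1{\sqrt n}\sum_{i=1}^nW_i\Big)\ge x\Big)\le\PP\big(\Lambda(y+Z)\ge x-3\eps\big)+\frac{C(1+\log|I|)^2}{\eps^3\sqrt n}\,\EE\big[\|W_1\|_\infty^3+\|Z\|_\infty^3\big].
\end{align*}
\end{Lem}

\begin{proof}
Put $\beta=(1+\log|I|)/\eps$ and $\Lambda_\beta(y)=\beta^{-1}\log\sum_c\big(\sum_te^{-\beta y_{ct}}\big)^{-1}$. Then $|\Lambda_\beta-\Lambda|\le\eps$. The $j$-th derivative of $y\mapsto\beta^{-1}\log\sum_ie^{\beta y_i}$ is $\beta^{j-1}$ times a joint cumulant of the directions under weights proportional to $e^{\beta y_i}$. For $j\le3$ its multilinear norm with respect to $\|\cdot\|_\infty$ is therefore at most $C\beta^{j-1}$. By the chain rule, the same holds for $\Lambda_\beta$.

Fix a smooth $\chi:\RR\to[0,1]$ which is zero on $(-\infty,0]$ and one on $[1,\infty)$. The function $f=\chi((\Lambda_\beta-x+2\eps)/\eps)$ lies between the indicators of $\{\Lambda\ge x\}$ and $\{\Lambda\ge x-3\eps\}$. Its third derivative has norm at most $C(1+\log|I|)^2\eps^{-3}$. Replace the $W_i$ one at a time by independent copies of $Z$, and expand $f$ to second order. The first and second order terms have equal expectations, and the $n$ remainders add up to the stated error.
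\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\paragraph{Parameters.} Put $\ell=p\log n\ge p$ and
\begin{align*}
\eps=\max\big\{(\kappa^2p^2/L)^{1/4},\ (\kappa^6\ell^7/n)^{1/8}\big\}.
\end{align*}
We show that the probability is at most $\alpha+C\eps$, so we may assume $\eps\le1/6$. Decreasing $L$ enlarges the event, so we may also assume $L=\kappa^2p^2/\eps^4$. Define $b=\eps/(\kappa\sqrt p)$ and $a=\eps b/p$. Then
\begin{align}\label{eq:par}
\frac{\kappa^3\ell^{7/2}}{\sqrt n}\le\eps^4,\qquad L\le\sqrt n,\qquad\frac{\kappa}{\sqrt n}\le\frac{\kappa\sqrt p}{L}=\eps^2a .
\end{align}

Take an $n^{-2}$-net of $\cP$ with at most $(3n^2)^p$ points. Let $I_0$ consist of the net points with $D(c)\ge1/(2n)$. If $I_0$ is empty, then $D<1/n$ everywhere and there is nothing to prove. For $c\in I_0$ choose $\mu(c)\in E$ with $d(c,\mu(c))=D(c)$, and put
\begin{align*}
I=I_0\cup\{\mu(c):c\in I_0\},\qquad N(c)=I\cap\cB_{aD(c)}(c),\qquad h=\sqrt n(F-V).
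\end{align*}
Then $1+\log|I|\le C\ell$ and $Y_n=h+\GG_n$. Let $G$ be a centered Gaussian vector on $I$ whose increments have the same covariances as those of $\GG_n$. Recall that $d\le\sigma\le\kappa d$.

\paragraph{Step 1: The Gaussian margin.} Draw $\vartheta$ uniformly from $[0,1)$ and divide $I_0$ into the layers $\{c:\lfloor\log D(c)+\vartheta\rfloor=j\}$, $j\in\mathbb Z$. Partition layer $j$ by Lemma \ref{lem:partition} with $\Delta_j=be^{j-1}$ and $J=12^p$. Every $c$ in this layer satisfies $\Delta_j\le bD(c)\le e^2\Delta_j$.

For $t\in N(c)$ we have $|\log D(t)-\log D(c)|\le2a$, because $D$ is $1$-Lipschitz. So $N(c)\cap I_0$ meets two layers with probability at most $4a$. Otherwise it is split within its layer with conditional probability at most $Cpa/b=C\eps$. Hence condition (i) of Theorem \ref{thm:gauss} holds with $\eta=C\eps$.

For a cell $S$ let $c_S$ maximize $D$ on $S$, and put $\mu_S=\mu(c_S)$. Then $h(\mu_S)=0\le h$, $\sigma_S\ge D(c_S)$ and $S\subset\cB_{bD(c_S)}(c_S)$. For $c\in S$ this gives
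\begin{align*}
d(c,\mu_S)\ge(1-b)D(c_S)>aD(c),\qquad\sigma(c,c_S)\le\kappa bD(c_S)\le\sigma_S/2 .
\end{align*}
By Lemma \ref{lem:osc}, condition (ii) holds with $\zeta=C\kappa\sqrt p\,b=C\eps$. Thus $\PP(M(h+G)\ge x)\le2\Phi(-x)+C\eps$ for all $x$.

\paragraph{Step 2: The sample margin.} For distinct $s,t\in I$ put
\begin{align*}
f_{st}=\frac{\rho(s,\cdot)-\rho(t,\cdot)-F(s)+F(t)}{\sigma(s,t)} .
\end{align*}
These functions have mean zero, variance one and envelope $\Psi=\dot\rho+\kappa$ with $P\Psi^4\le16\kappa^4$. Apply Lemma \ref{lem:lindeberg} with $W_i=(f_{tc}(X_i))_{c,t}$ and $y_{ct}=(h(t)-h(c))/\sigma(t,c)$. We have $\EE\|W_1\|_\infty^3\le8\kappa^3$. The vector $Z$ has at most $|I|^2$ standard normal coordinates, so $\EE\|Z\|_\infty^3\le C\ell^{3/2}$. By \eqref{eq:par}, the error is at most $C\eps$. With Step 1 we obtain
\begin{align}\label{eq:sample}
\PP(M(Y_n)\ge x)\le2\Phi(-x)+C\eps\qquad\text{for all }x\in\RR .
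\end{align}

\paragraph{Step 3: A good event.} Let $H$ be the event that
\begin{align*}
P_n\Psi^2\le8\kappa^2,\qquad P_n\Psi^3\le\kappa^3/\eps,\qquad\max_{s\ne t}|P_nf_{st}|\le\eps/2,\qquad\max_{s\ne t}|P_nf_{st}^2-1|\le\eps/2 .
\end{align*}
The first condition fails with probability at most $1/n$ by Chebyshev's inequality, and the second with probability at most $8\eps$ by Markov's inequality. By symmetrization and the maximal inequality for finitely many Rademacher sums, both maxima have expectation at most $C\kappa^2\sqrt{\ell/n}\le C\eps^4$. Hence $\PP(H^c)\le C\eps$.

On $H$, each $f_{st}$ has $P_n$-variance within $\eps$ of one and third absolute central moment at most $8\kappa^3/\eps$. The Berry--Esseen theorem and \eqref{eq:par} give
\begin{align}\label{eq:BE}
\sup_{x\in\RR}\left|\PP^*\left(\frac{\GG_n^*(s)-\GG_n^*(t)}{\sigma(s,t)}\le x\right)-\Phi(x)\right|\le\frac{C\kappa^3}{\eps\sqrt n}+C\eps\le C\eps .
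\end{align}

\paragraph{Step 4: Stability forces a margin.} Put $r=D(\mun)/L$ and $A=\{D(\mun)\ge1/n\}$. The event in the theorem is $A\cap\{\Rn\le r\}$. Suppose that $A\cap H$ occurs and $U_n(r)\le u$.

Let $c$ be a net point with $d(c,\mun)\le n^{-2}$. Then $D(c)\ge D(\mun)/2\ge1/(2n)$. In particular $c\in I_0$, $n^{-2}\le2D(c)/n$ and $\cB_r(\mun)\subset\cB_{4D(c)/L}(c)$. Put $\lambda=\eps aD(c)$. Lemma \ref{lem:osc}, Markov's inequality and \eqref{eq:par} give
\begin{align*}
\PP^*\Big(\sup_{s\in\cB_r(\mun)}|\GG_n^*(s)-\GG_n^*(c)|>\lambda\Big)\le\frac{C\kappa\sqrt p\,D(c)}{L\lambda}=C\eps .
\end{align*}
Since $P_n\dot\rho\le3\kappa$ on $H$, we also have $Y_n(c)-Y_n(\mun)\le6\kappa D(c)/\sqrt n\le6\eps\lambda\le\lambda$. Every $t\in I\setminus N(c)$ satisfies $\sigma(t,c)>aD(c)=\lambda/\eps$. So Lemma \ref{lem:reduce} and \eqref{eq:BE} yield
\begin{align*}
\Phi\left(\frac{Y_n(t)-Y_n(c)}{\sigma(t,c)}+2\eps\right)\ge1-u-C\eps\qquad\text{for all }t\in I\setminus N(c).
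\end{align*}
Hence $\Phi(M(Y_n))\ge1-u-C\eps$. By \eqref{eq:sample} and Step 3, $\PP(A,\,U_n(r)\le u)\le2u+C\eps$ for all $u\in[0,1]$. Lemma \ref{lem:B} completes the proof. \qed

\section{Proofs for the Hypothesis Test}

\subsection{Proof of Theorem \ref{thm:power}}\label{app:power}

We begin with the usual peeling argument. Let $\nu$ be $\mun$ or $\mu_n^*$. It minimizes $h+\Gamma$, where $h=\sqrt n(F-V)$ and $\Gamma$ is $\GG_n$ or $\GG_n+\GG_n^*$, respectively. Suppose $2^js<d(\nu,E)\le2^{j+1}s$ with $s>0$ and $j\ge0$, and let $\mu\in E$ be nearest to $\nu$. Then $\Gamma(\mu)-\Gamma(\nu)\ge c_0\sqrt n(2^js)^\gamma$. By Lemma \ref{lem:osc}, the supremum of $|\Gamma-\Gamma(\mu)|$ on $\cB_{2^{j+1}s}(\mu)$ has expectation at most $C\kappa\sqrt p\,2^js$. Markov's inequality and summation over $j$ and $\mu$ give
\begin{align}\label{eq:rate}
\PP(d(\nu,E)>s)\le\frac{C_\gamma|E|\,\kappa\sqrt p}{c_0\sqrt n\,s^{\gamma-1}} .
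\end{align}

(a) The test fails to reject only if at least $k$ of the $d_j$ exceed $r$. Since $k\ge\alpha B/4$, this has probability at most $(4/\alpha)\,\PP(d(\mun,\mu_n^*)>r)$. Use \eqref{eq:rate} with $s=r/2$.

(b) First let the sample come from $P$. Put $W_n=(\GG_n(\mu^2)-\GG_n(\mu^1))/\sigma_0$ and define $W_n^*$ likewise from $\GG_n^*$. Then $W_n$ is asymptotically standard normal, and so is $W_n^*$ given the sample. By \eqref{eq:rate}, both $\mun$ and $\mu_n^*$ lie in $\cB_{r_n/2}(\mu^1)\cup\cB_{r_n/2}(\mu^2)$ with probability tending to one. By Lemma \ref{lem:osc}, the minimum of $h+\Gamma$ over the $i$-th ball is $\Gamma(\mu^i)+o_P(1)$.

So outside an event of vanishing probability, the sign of $W_n$ determines the ball containing $\mun$, and the sign of $W_n+W_n^*$ determines the ball containing $\mu_n^*$. The distance $d(\mun,\mu_n^*)$ then exceeds $r_n$ exactly if the signs differ. Thus $U_n(r_n)=\Phi(-|W_n|)+o_P(1)$, and $B\to\infty$ gives $T_{r_n}=2\Phi(-|W_n|)+o_P(1)$.

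The laws of samples from $(1+g/\sqrt n)\,dP$ are contiguous to those from $P$, so this expansion persists under them. By Le Cam's third lemma, $W_n$ then converges to $N(\theta,1)$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

(a) For small $\eta\in(0,\min\{r,1\})$ let $\cP=\{t_0,t_+,t_-\}\subset\RR^2$ with $t_0=0$ and $t_\pm=(1,\pm\eta)/2$. Let $\rho(t,q)=\langle t,q\rangle$ and let $X$ be standard normal in $\RR^2$. The assumptions hold with $p=1$ and $\kappa=2$, and $E=\cP$. The vector $Z=\sqrt n\,\overline X_n$ is standard normal. Almost surely, $\mun=t_0$ exactly if $Z$ lies in the convex cone $\mathcal C=\{z:z_1\ge\eta|z_2|\}$. Convergence to a non-degenerate normal law is uniform over convex sets. Hence
\begin{align*}
\PP^*(\mu_n^*\ne t_0)=\psi(Z)+o_P(1),\qquad\psi(z)=\EE\big[\Phi(\eta|z_2+\xi|-z_1)\big],\quad\xi\sim N(0,1).
\end{align*}
Outside $\mathcal C$ we have $\psi\ge1/2$ by convexity. Inside $\mathcal C$ we have $\psi\le1/2+\eta<1-\alpha/2$ for small $\eta$. Since $d(t_+,t_-)\le r$ and $B\to\infty$, it follows that
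\begin{align*}
\liminf_n\PP(T_r\le\alpha)\ge\PP(\psi(Z)>1-\alpha/2)+\PP(\psi(Z)<\alpha/2)=:s(\eta).
\end{align*}

Let $w=w(z_2)$ and $v=v(z_2)$ be the mean and variance of $|z_2+\xi|$. Its absolute central moments are bounded uniformly in $z_2$. With $y=\eta w-z_1$ and $\varphi=\Phi'$, Taylor's formula gives, uniformly in $z$,
\begin{align*}
\psi(z)=\Phi(y)-\tfrac12\eta^2v\,y\varphi(y)+O(\eta^3).
\end{align*}
For fixed $z_2$, the function $\psi$ is strictly increasing in $y$. It takes the values $1-\alpha/2$ and $\alpha/2$ at $y_\pm=\pm z_\alpha(1+\eta^2v/2)+O(\eta^3)$, uniformly in $z_2$. Evaluating $w$ and $v$ at $Z_2$, we get
\begin{align*}
s(\eta)=\EE\big[\Phi(\eta w-y_+)+\Phi(y_--\eta w)\big]=\alpha+\eta^2z_\alpha\varphi(z_\alpha)\,\EE[w^2-v]+O(\eta^3).
\end{align*}
Now $\EE[w^2+v]=\EE[(Z_2+\xi)^2]=2$ and $\EE[w^2]\ge(\EE|Z_2+\xi|)^2=4/\pi$. So $\EE[w^2-v]\ge8/\pi-2>0$, and $s(\eta)>\alpha$ for small $\eta$.

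(b) Let $\cP=[-1/2,1/2]$ and $\rho(t,q)=t^2+tq_1+|t|q_2$. Let $P_\delta$ be normal on $\RR^2$ with mean $(0,-\delta)$ and identity covariance. The assumptions hold with $\dot\rho(q)=1+|q_1|+|q_2|$. We have $F(t)=t^2-\delta|t|$, so $E=\{\pm\delta/2\}$. The power bound is the Neyman--Pearson lemma for a normal shift of length $\sqrt n\,\delta$.

(c) Let $\cP=[-1,1]\cup\{2\}$, with $\rho(t,q)=t^2-2tq$ on $[-1,1]$ and $\rho(2,q)=0$. Let $X\sim N(0,1)$. Assumption \ref{as:donsker} holds and $E=\{0,2\}$. Almost surely, $\mun$ and $\mu_n^*$ are the projections of the sample mean and the bootstrap mean to $[-1,1]$. Hence $d(\mun,\mu_n^*)=O_P(n^{-1/2})$. As in the proof of Theorem \ref{thm:power}(a), the test with $r_n=n^{-1/4}$ rejects with probability tending to one. \qed

\end{document}
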